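# Stochastic Nash games beyond monotonicity: optimal sample complexity via long-memory relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for training generative adversarial networks usually require a monotone pseudogradient mapping, or a Minty-type relaxation of monotonicity. We study a much weaker condition, in which the Minty solution is replaced by an unknown contraction of modulus $\gamma<1$. We show that the stochastic relaxed forward-backward algorithm solves all such games, with one sample per iteration, once its exponential memory is replaced by a power-law memory. The algorithm reaches residual $\varepsilon$ with
$$O\!\left((\ell R/\varepsilon)^{\pi/\arccos\gamma}\,(1+\sigma^2/\varepsilon^2)\right)$$
samples in every dimension. For each $\gamma$, we prove a lower bound for all randomized algorithms that matches this up to a constant factor. We also determine the dimension-free minimax regret against all $\gamma$-contractive deviations: after $K$ rounds it has order $K^{1/2+\arcsin(\gamma)/\pi}$.

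**Index terms.** Generative adversarial networks, stochastic Nash equilibrium problems, nonmonotone variational inequalities, oracle complexity, swap regret.

## I. Introduction

### A. Generative adversarial networks

A generative adversarial network (GAN) is trained by letting a generator and a discriminator optimize opposing objectives [2]. The resulting vector field rotates around its equilibria, and its Jacobian has complex eigenvalues [3]. When the objectives are nonconvex, some of these eigenvalues can have negative real part. Gradient play then spirals away from the equilibrium, however small the step size.

### B. Stochastic Nash equilibrium problems

Franci and Grammatico [1] treat training as a stochastic Nash equilibrium problem and analyze a stochastic relaxed forward-backward (SRFB) algorithm. They obtain exact convergence for monotone games with growing batches. They leave two questions open: whether a small batch suffices, and whether monotonicity can be weakened.

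Some assumption is unavoidable, since general smooth min-max problems need exponentially many queries [13]. We therefore ask how far beyond monotonicity one can go with a polynomial, dimension-free number of samples, and at what exact price.

### C. Contribution

We assume only that some $\gamma$-contraction $\phi$ of the feasible set, unknown to the players, satisfies $\langle\mathbb F(x),x-\phi(x)\rangle\ge0$, where $\mathbb F$ is the pseudogradient mapping. This covers monotone games, the Minty condition, and the unconstrained weak Minty condition up to the usual threshold $1/\ell$. Near a nondegenerate interior equilibrium, it excludes only negative *real* eigenvalues.

- We propose a long-memory SRFB algorithm, with one sample and one projection per iteration. It has polynomial, dimension-free complexity for every $\gamma<1$ (Theorem 1).
- We prove that this complexity is optimal, already for two-player games in which each cost is strongly convex in the player's own variable (Theorem 2).
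- With no structural assumption on the game, the same algorithm has optimal regret against all $\gamma$-contractions (Theorem 3). In the limit $\gamma\to1$, this shows that average linear swap regret $\varepsilon$ on a high-dimensional ball takes $\exp(\tilde\Theta(\varepsilon^{-1/2}))$ rounds (Corollary 2).

### D. Related work

For monotone problems, residual $\varepsilon$ is attainable with $\tilde O(\varepsilon^{-2})$ samples [5], [6], and single-sample last-iterate rates are known [7]. Beyond monotonicity, the standard hypotheses are the Minty condition [8] and the weak Minty condition [9],
$$\langle\mathbb F(x),x-x^*\rangle\ge-\nu\|\mathbb F(x)\|^2.\tag{1}$$
Stochastic methods under (1) appear in [10]–[12], and [11] covers $\nu\ell<1$ with $\tilde O(\varepsilon^{-4})$ samples. On that subclass, these methods remain faster than ours. Our class contains games with $\nu\ell$ arbitrarily large (Section VI), and Theorem 2 shows that its larger exponent is necessary.

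Deviation maps are central to regret minimization and to expected variational inequalities [14]. Gradient descent has low regret against deviations generated by gradient fields or proximal maps [15], [16]. Regret against affine deviations can be controlled at a cost polynomial in the dimension [17]. The dimension-free reductions of [18], [19] handle all deviations in $\exp(\tilde O(1/\varepsilon))$ rounds. To our knowledge, no polynomial dimension-free bound was known for general contractions.

Several ingredients are classical.

- The SRFB template, and the use of a second projection inequality, come from Malitsky [4].
- Fractional integration is known to enlarge the stability sector of *linear* systems [20].
- Our nonlinear analysis is a multiplier argument in the spirit of [21]. It uses the fact that contractions operate on Dirichlet forms [22].
- The lower bounds use a weight from prediction theory [23], [24], together with the random rotations and Bernoulli oracles of [25], [26].

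### E. Notation

Norms are Euclidean. We write $\operatorname{proj}_\Omega$ for the projection onto $\Omega$ and $N_\Omega$ for its normal cone. A *$\gamma$-contraction of $\Omega$* is a $\gamma$-Lipschitz map $\Omega\to\Omega$. The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ may depend on $\gamma$. For $\gamma\in[0,1)$ we set
$$\beta=\tfrac2\pi\arccos\gamma\in(0,1],\qquad \chi=1-\gamma .$$
These satisfy $\beta^2\le\chi\le2\beta^2$.

## II. Generative adversarial networks

The generator chooses parameters $x_{\rm g}\in\Omega_{\rm g}$, and the discriminator chooses $x_{\rm d}\in\Omega_{\rm d}$. A sample $\xi$ consists of a data point and a latent input, and gives player $i\in\{{\rm g},{\rm d}\}$ the loss $J_i(x_{\rm g},x_{\rm d},\xi)$. The minimax formulation has $J_{\rm g}=-J_{\rm d}$, whereas the non-saturating formulation is general-sum [2]. Our upper bounds apply to both, and to any number of players.

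## III. Stochastic Nash equilibrium problems

Let $x=(x_{\rm g},x_{\rm d})$, $\Omega=\Omega_{\rm g}\times\Omega_{\rm d}$ and $\mathbb J_i(x)=\mathbb E[J_i(x,\xi)]$. The pseudogradient mapping is $\mathbb F=(\nabla_{x_{\rm g}}\mathbb J_{\rm g},\nabla_{x_{\rm d}}\mathbb J_{\rm d})$, and $F(x,\xi)$ denotes its one-sample estimate. We seek $x^*\in\Omega$ such that
$$\langle\mathbb F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in\Omega.\tag{2}$$
These points are the first-order Nash equilibria. They are Nash equilibria when each cost is convex in the player's own variable. Accuracy is measured by
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\mathbb F(x)+N_\Omega(x)\big).$$

**Definition 1.** The mapping $\mathbb F$ is *$\gamma$-Minty* on $\Omega$ if some $\gamma$-contraction $\phi$ of $\Omega$ satisfies
$$\langle\mathbb F(x),x-\phi(x)\rangle\ge0\quad\text{for all }x\in\Omega.\tag{3}$$

**Proposition 1.** *Let $\Omega$ be closed and convex, and let $\mathbb F$ be $\ell$-Lipschitz.*

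1. *If (3) holds with $\gamma<1$, the fixed point of $\phi$ solves (2).*
2. *Suppose $\sum_iw_i\langle\mathbb F_i(x),x_i-x_i^*\rangle\ge0$ on the product set $\Omega$, with $x^*\in\Omega$ and $w_i\in(0,1]$. Then (3) holds with $\gamma=1-\min_iw_i$. In particular, monotone games with an equilibrium have $\gamma=0$.*
3. *On $\mathbb R^n$, condition (1) with $0\le\nu\ell<1$ implies (3) with $\gamma=\nu\ell$.*
4. *On $\mathbb R^n$, suppose $\langle\mathbb F,\Psi\rangle\ge0$ for some $\mu$-strongly monotone, $L$-Lipschitz field $\Psi$. Then (3) holds with $\gamma=\sqrt{1-\mu^2/L^2}$.*
5. *Let $x^*$ be an interior zero at which $\mathbb F$ has a nonsingular Jacobian $A$. Then (3) holds on some ball around $x^*$, with $\phi(x^*)=x^*$ and some $\gamma<1$, if and only if $A$ has no negative real eigenvalue.*

*Proof.* See Appendix A. ∎

## IV. Long-memory stochastic relaxed forward-backward algorithm

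Let $c_0=1$ and $c_j=c_{j-1}(j-1+\beta)/j$, so that $\sum_jc_jz^j=(1-z)^{-\beta}$. These weights decay like $j^{\beta-1}$.

> **Algorithm 1 (long-memory SRFB).**
> Choose $x^0\in\Omega$, $\lambda>0$ and $\rho\in(0,1]$. Set $\eta=\chi\rho^\beta/8$ and $m^1=0$. For $k=1,2,\dots$, compute
> $$\begin{aligned}\bar x^k&=x^0+\eta\sum_{j=1}^{k-1}c_{k-1-j}\,(x^j-\bar x^j),\\ x^k&=\operatorname{proj}_\Omega(\bar x^k-\lambda m^k),\\ m^{k+1}&=(1-\rho)m^k+\rho g^k,\qquad g^k=F(x^k,\xi^k).\end{aligned}$$

For $\beta=\rho=1$, the first line becomes $\bar x^{k+1}=(1-\eta)\bar x^k+\eta x^k$, and we recover the SRFB iteration of [1]. For $\beta<1$, the point $\bar x^k$ is still a convex combination of past iterates (Lemma 2), but it remembers them much longer. On a product set, each player performs its own block of the update.

## V. Convergence analysis

### A. Basic technical assumptions

**Assumption 1.** $\Omega$ is nonempty, compact and convex, with diameter at most $R$.

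**Assumption 2.** $\mathbb F$ is $\ell$-Lipschitz, and $\|\mathbb F\|\le\ell R$ on $\Omega$.

**Assumption 3.** The samples are independent. For $x\in\Omega$, $\mathbb E F(x,\xi)=\mathbb F(x)$ and $\mathbb E\|F(x,\xi)-\mathbb F(x)\|^2\le\sigma^2$.

**Assumption 4.** $\mathbb F$ is $\gamma$-Minty on $\Omega$, with $\gamma\in[0,1)$.

### B. Convergence of Algorithm 1

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\lambda=\chi/(144\ell)$. Then, whenever $\rho K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathbb E[\operatorname{res}(x^k)^2]\le C\left(\frac{\ell^2R^2}{\chi^4(\rho K)^{\beta}}+\frac{\rho\sigma^2}{\chi^2}\right).$$

*Proof.* See Appendix B. ∎

Choosing $1/\rho=1+C\sigma^2/(\chi\varepsilon)^2$ gives the following.

**Corollary 1.** *Let $0<\varepsilon\le\ell R$. A uniformly chosen iterate $\hat x$ satisfies $\mathbb E[\operatorname{res}(\hat x)^2]\le\varepsilon^2$ after at most*
$$C_\gamma\Big(\frac{\ell R}{\varepsilon}\Big)^{\pi/\arccos\gamma}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$
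*iterations, each using one sample.*

**Remark 1 (exact convergence).** Run the algorithm repeatedly with $\varepsilon_j=2^{-j}\ell R$ and $\gamma_j\uparrow1$. The outputs satisfy $\sum_j\mathbb E[\operatorname{res}(\hat x_j)^2]<\infty$. Since $\langle\mathbb F(x),x-y\rangle\le R\operatorname{res}(x)$ for $x,y\in\Omega$, they converge almost surely to the solution set of (2). This uses batch size one and requires no knowledge of $\gamma$.

**Remark 2 (no constraints).** Suppose (3) holds on $\mathbb R^n$, with fixed point $x^*$. Run the algorithm on the ball centered at $x^0$ with radius $r\ge4\|x^0-x^*\|/\chi$. On this ball, $\|\phi(x)-x^0\|\le(1-\chi/2)r$. At a boundary point, any $n=\mathbb F(x)+t(x-x^0)$ with $t\ge0$ satisfies
$$2r\|n\|\ge\langle n,x-\phi(x)\rangle\ge t\chi r^2/2 .$$
Hence $\|\mathbb F(x)\|\le5\operatorname{res}(x)/\chi$, and Corollary 1 also controls $\|\mathbb F(\hat x)\|$.

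### C. Optimality

We allow any randomized algorithm that adaptively queries points of $\Omega$, observes $F(x,\xi)$ with a fresh sample at each query, and outputs a point $\hat x\in\Omega$.

**Theorem 2.** *Let $\gamma\in[0,1)$, $\ell,R>0$, $\sigma\ge0$ and $0<\varepsilon\le c_\gamma\ell R$. Suppose an algorithm makes at most*
$$c_\gamma\Big(\frac{\ell R}{\varepsilon}\Big)^{\pi/\arccos\gamma}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$
*queries. Then $\mathbb E[\operatorname{res}(\hat x)]>\varepsilon$ on some two-player game satisfying Assumptions 1–4.*

*In this game the strategy sets are balls, and each sample cost is a strongly convex quadratic in the player's own variable. For fixed $\gamma$, the dimension is polynomial in $\ell R/\varepsilon$ and $\sigma/\varepsilon$.*

*Proof.* See Appendix C. ∎

### D. Arbitrary games

We now drop Assumptions 2–4 and feed Algorithm 1 arbitrary vectors $g^k$, which may depend on $x^1,\dots,x^k$. Define
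$$\operatorname{Reg}_K(\phi)=\sum_{k=1}^K\langle g^k,x^k-\phi(x^k)\rangle .$$
Constant maps $\phi$ give external regret. Affine maps give linear swap regret.

**Theorem 3.** *Let $\gamma\in[0,1)$.*

1. *Under Assumption 1, Algorithm 1 with $\rho=1$ satisfies, for all $\gamma$-contractions $\phi$ simultaneously,*
$$\operatorname{Reg}_K(\phi)\le\frac C\chi\Big(\frac{R^2K^{1-\beta}}\lambda+\lambda\sum_{k=1}^K\|g^k\|^2\Big).$$
*If $\|g^k\|\le G$ and $\lambda=RK^{-\beta/2}/G$, the right side is at most $C\chi^{-1}GRK^{1/2+\arcsin(\gamma)/\pi}$.*
2. *Consider the unit ball in dimension $n\ge CK^2/\chi^2$. For every randomized online algorithm, there are fixed unit vectors $g^1,\dots,g^K$ and an affine $\gamma$-contraction $\phi$ such that*
$$\mathbb E[\operatorname{Reg}_K(\phi)]\ge\frac{\chi}{12}K^{1/2+\arcsin(\gamma)/\pi}.$$

**Corollary 2.** *For large $K$, Algorithm 1 can be tuned so that, whenever $\|g^k\|\le G$, every nonexpansive $\phi:\Omega\to\Omega$ satisfies*
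$$\operatorname{Reg}_K(\phi)\le CGRK\,(\ln\ln K/\ln K)^2 .$$
*On the unit ball in dimension $n\ge K^3$, with $G=1$, every algorithm has worst-case expected linear swap regret at least $K/(20\ln^2K)$.*

*Proof.* See Appendix D. ∎

Affine self-maps of a ball are nonexpansive. Corollary 2 therefore determines the high-dimensional linear swap regret up to a factor $O((\ln\ln K)^2)$.

**Remark 3.** Suppose each cost is convex in the player's own variable, and the samples are unbiased with second moment at most $G^2$. Apply Theorem 3 to each player. If a joint iterate is drawn uniformly and recommended, no player can gain more than $C\chi^{-1}GRK^{-\beta/2}$ in expectation by applying a fixed $\gamma$-contraction to its recommendation.

## VI. An example

Let $0<\gamma<1$, $t=\sqrt{1-\gamma^2}$, $s_1=1$ and $0<s_2<\gamma$. Consider
$$\min_{x\in\mathbb R^2}\max_{y\in\mathbb R^2}\ \sum_{i=1}^2s_i\Big(tx_iy_i-\frac\gamma2x_i^2+\frac\gamma2y_i^2\Big).$$
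In the coordinates $w_i=x_i+\mathrm iy_i$, the pseudogradient multiplies $w_i$ by $\mu_i=-s_i(\gamma+\mathrm it)$. Thus $\ell=1$, and the origin is its only zero.

Condition (3) holds with equality for $\phi(w)=\gamma(\gamma+\mathrm it)w$, so Corollary 1 and Remark 2 apply uniformly in $s_2$. In contrast, (1) requires $\nu\ell\ge\gamma/s_2$, which exceeds $1$ and is unbounded as $s_2\to0$.

An extragradient step with extrapolation size $\lambda\in[0,1]$ and update size $\alpha>0$ multiplies $w_2$ by $1-\alpha\mu_2(1-\lambda\mu_2)$. The real part of this number is at least $1+\alpha s_2(\gamma-\lambda s_2)>1$. All these methods therefore diverge unless $w_2=0$ initially.

## VII. Conclusion

Power-law relaxation extends single-sample equilibrium seeking from monotone games to all $\gamma$-Minty games, with optimal sample complexity for each $\gamma<1$.

The guarantee concerns a randomly chosen iterate, and Algorithm 1 as written stores all past increments. Last-iterate guarantees and low-memory implementations remain to be analyzed. It is also open which deep GAN architectures satisfy (3) globally.

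## Appendix A. Preliminary results

*Proof of Proposition 1.* For item 1, let $x^*$ be the fixed point of $\phi$ and fix $y\in\Omega$. For $t\in(0,1)$, let $x_t$ be the fixed point of $(1-t)\phi+ty$. Then $\|x_t-x^*\|\le t\|y-x^*\|/\chi$ and $x_t-\phi(x_t)=t(y-\phi(x_t))$. Apply (3) at $x_t$, divide by $t$, and let $t\to0$.

For items 2–4, take respectively
$$\phi_i(x)=(1-w_i)x_i+w_ix_i^*,\qquad \phi=x^*-\nu\mathbb F,\qquad \phi=\mathrm{Id}-(\mu/L^2)\Psi .$$

For item 5, suppose $A$ has no negative eigenvalue. Its principal square root $S$ is real and has spectrum in the open right half-plane. By Lyapunov's theorem, $PS+S^\top P\succ0$ for some $P\succ0$. For $B=PS$, both $\langle Bx,x\rangle$ and $\langle Ax,Bx\rangle=\langle PS(Sx),Sx\rangle$ are positive definite (cf. [27]). Hence $\phi(x)=x-tB(x-x^*)$ works for small $t>0$ on a small ball.

Conversely, let $Av=-\mu v$ with $\mu>0$ and $\|v\|=1$. At $x=x^*+sv$, the left side of (3) is at most $-\mu\chi s^2+o(s^2)$. ∎

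We use Fourier series for square-summable sequences $u=(u_k)_{k\in\mathbb Z}$ of vectors. Write $\hat u(z)=\sum_ku_kz^k$, $\langle u,v\rangle=\sum_k\langle u_k,v_k\rangle$ and $\|u\|_2^2=\langle u,u\rangle$. The symbol $\int$ denotes the average over $|z|=1$. A function of $z$ acts on sequences by multiplying their transforms. Complex powers are principal.

A Bernstein function vanishing at zero has the form $B(s)=b_0s+\int_0^\infty(1-e^{-ts})\,d\mu(t)$, where $b_0\ge0$ and $\mu$ is a positive measure. This class is closed under composition. It contains $s^\alpha$ for $0<\alpha\le1$, and $s/(b_1+b_2s)$ for $b_1>0$, $b_2\ge0$ [28, Ch. 3].

**Lemma 1.** *Let $u,v$ be finitely supported, with $\|v_i-v_j\|\le L\|u_i-u_j\|$ for all $i,j\in\mathbb Z$. For every such $B$,*
$$\int B(|1-z|^2)\,\|\hat v\|^2\le L^2\int B(|1-z|^2)\,\|\hat u\|^2 .$$

*Proof.* We have $e^{-t|1-z|^2}=e^{-2t}e^{t(z+\bar z)}=\sum_jp_t(j)z^j$, where $p_t$ is a symmetric probability distribution on $\mathbb Z$. Thus $1-e^{-t|1-z|^2}=\frac12\sum_jp_t(j)|1-z^j|^2$. It follows that $B(|1-z|^2)$ is a nonnegative combination of the functions $|1-z^j|^2$. By Parseval's identity, $\int|1-z^j|^2\|\hat v\|^2=\sum_k\|v_k-v_{k-j}\|^2$, and the claim follows term by term. ∎

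Define the two filters of Algorithm 1,
$$H(z)=1+\eta z(1-z)^{-\beta},\qquad q(z)=\frac{\rho z}{1-(1-\rho)z}.$$
The filter $q$ averages past values. Its adjoint $q^*$, with symbol $\bar q$, averages future values. On the unit circle,
$$|q|\le1,\qquad |1-q|^2=\frac{|1-z|^2}{\rho^2+(1-\rho)|1-z|^2},\qquad 2-q-\bar q=(2-\rho)|1-q|^2.\tag{4}$$
In particular, Lemma 1 applies to the weight $|1-q|^2$.

**Lemma 2.** *The Taylor coefficients of $1/H$ are absolutely summable. For any inputs $g^k$, we have $\bar x^k\in\Omega$ and*
$$\Big\|\sum_{k=1}^K(x^k-\bar x^k)\Big\|\le3RK^{1-\beta}/\eta .$$

*Proof.* Let $U,\bar U$ be the formal power series of $x^k-x^0$ and $\bar x^k-x^0$, $k\ge1$. The algorithm gives $\bar U=\eta z(1-z)^{-\beta}(U-\bar U)$. Therefore $U-\bar U=U/H$ and
$$\bar U=(1-1/H)U=\frac{\eta z}{1-p(z)}\,U,\qquad p(z)=1-(1-z)^\beta-\eta z .$$
Since $\eta\le\beta$, the coefficients of $p$ are nonnegative, and they sum to $1-\eta$. So the coefficients of $1-1/H$ are nonnegative and sum to $1$. Hence $\bar x^k$ is a convex combination of $x^0,\dots,x^{k-1}$.

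Now compare the coefficients of $z^{K+1}$ in $\eta z(U-\bar U)/(1-z)=(1-z)^{\beta-1}\bar U$, using $\bar x^1=x^0$. The first $K$ coefficients of $(1-z)^{\beta-1}$ are nonnegative, with sum $\prod_{j=1}^{K-1}(1+\frac{1-\beta}j)\le3K^{1-\beta}$. ∎

Fix $K\ge1/\rho$, arbitrary inputs $g^k$, and any $\gamma$-contraction $\phi$. Let $\mathbf 1$ be the indicator of $I=\{1,\dots,K\}$ and $b=\phi(x^0)-x^0$. For $k\in I$, put
$$g_k=g^k,\qquad u_k=x^k-x^0,\qquad v_k=\phi(x^k)-\phi(x^0),\qquad \psi_k=x^k-\phi(x^k).$$
Extend these sequences by zero. Then $\psi=u-v-b\mathbf 1$, and the pair $u,v$ satisfies the hypothesis of Lemma 1 with $L=\gamma$.

Let $r=(1/H)u$. By causality, $r_k=0$ for $k\le0$, while $r_k=x^k-\bar x^k$ and $m^k=(qg)_k$ for $k\in I$. Finally, set
$$e=\mathbf 1\cdot[(1-q^*)u+(1-q)v],\qquad w=\psi+e,$$
$$X=\|r\|_2,\qquad D=R/\sqrt\rho,\qquad \Gamma=R^2K(\rho K)^{-\beta}\ge D^2 .$$

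**Lemma 3.** *We have $\|(1-q)u\|_2\le3X$, $\|(1-q)v\|_2\le3X$, $\|e\|_2\le6X$, and*
$$\lambda\langle qg,w\rangle\le-\tfrac\chi2X^2+DX+24\Gamma/\chi .\tag{5}$$
*Moreover, every sequence $f$ supported on $I$ satisfies*
$$\langle qf,w\rangle\ge\langle f,\psi\rangle-12X\|(1-q)f\|_2-\frac R\rho\max_k\|f_k\| .\tag{6}$$

*Proof.* Let $a=|H-1|=\eta|1-z|^{-\beta}$. By (4), $|1-q|\le\min\{2,|1-z|/\rho\}$. Hence
$$|1-q|\,a\le2\eta\rho^{-\beta}=\chi/4 .\tag{7}$$
Since $\hat u=H\hat r$, this gives the first norm bound. Lemma 1 gives the second, and the third follows from these two.

*Step 1: the sector inequality.* We have $|\arg(1-z)|\le\pi/2$ and $\cos(\beta\pi/2)=\gamma$. Writing $H=1+\eta(1-z)^{-\beta}-\eta(1-z)^{1-\beta}$, we obtain
$$\operatorname{Re}H\ge1-2\eta+\gamma a,\qquad |H|\le1+a .$$
The quantity $E=\int(1+a)\|\hat r\|^2$ is finite, because $\hat r$ and $a\|\hat r\|=\|\hat u-\hat r\|$ are bounded. The bound on $\operatorname{Re}H$ yields
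$$\langle r,u\rangle\ge\gamma E+(\chi-2\eta)X^2 .$$

The weight $1/(1+a)$ equals $B(|1-z|^2)$ for the Bernstein function $B(s)=s^{\beta/2}/(\eta+s^{\beta/2})$. The Cauchy–Schwarz inequality, Lemma 1 and the bound on $|H|$ give
$$|\langle r,qv\rangle|\le E^{1/2}\Big(\int\frac{\|\hat v\|^2}{1+a}\Big)^{1/2}\le\gamma E^{1/2}\Big(\int\frac{\|\hat u\|^2}{1+a}\Big)^{1/2}\le\gamma E .$$
Also, $\operatorname{Re}(1-\bar q)\ge0$ and (7) imply $\langle r,(1-q^*)u\rangle\ge-\chi X^2/4$. The terms $\gamma E$ cancel and $2\eta\le\chi/4$, so
$$\langle r,\,u-qv+(1-q^*)u\rangle\ge\tfrac\chi2X^2 .\tag{8}$$

*Step 2: proof of (5).* For $k\in I$, the projection step gives $\langle r_k+\lambda m^k,x^k-y\rangle\le0$ for all $y\in\Omega$. The points $\phi(x^0)+(qv)_k$ and $x^0+(q^*u)_k$ are convex combinations of points of $\Omega$. Use both as $y$, add, and sum over $I$. The result is $\lambda\langle qg,w\rangle\le-\langle r,w\rangle$.

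Since $u_k=(q^*u)_k=0$ for $k>K$,
$$\langle r,w\rangle=\langle r,\,u-qv+(1-q^*)u\rangle+\sum_{k>K}\langle r_k,(qv)_k\rangle-\Big\langle\sum_{k\in I}r_k,b\Big\rangle .$$
For $k>K$ we have $\|(qv)_k\|\le R(1-\rho)^{k-K-1}$, so the middle term is at least $-DX$. By Lemma 2, the last term has absolute value at most $24\Gamma/\chi$. Together with (8), this proves (5).

*Step 3: proof of (6).* Expanding $w=\psi+e$ and using the support of $f$ gives
$$\langle qf,w\rangle=\langle f,\psi\rangle+\langle f,(2-q-q^*)v\rangle+\langle f,(1-q^*)b\mathbf 1\rangle-\langle(1-q)f,e\rangle .$$
By (4) and the norm bounds, the second and fourth terms each have absolute value at most $6X\|(1-q)f\|_2$. The third equals $\sum_{k\in I}(1-\rho)^{K-k}\langle f_k,b\rangle$. ∎

## Appendix B. Proof of Theorem 1

Take $\phi$ from Assumption 4. Write $g=f+\zeta$, where $f_k=\mathbb F(x^k)$ on $I$ and $f_k=0$ elsewhere. Then $\langle f,\psi\rangle\ge0$.

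The transform of $(1-q)\mathbf 1$ is $(z-z^{K+1})/(1-(1-\rho)z)$, so $\|(1-q)\mathbf 1\|_2\le2/\sqrt\rho$. Apply Lemma 1 to $f-\mathbb F(x^0)\mathbf 1$ with $L=\ell$, and recall that $\psi=u-v-b\mathbf 1$. This gives
$$\|(1-q)f\|_2\le\ell(3X+2D),\qquad \|(1-q)\psi\|_2\le6X+2D .\tag{9}$$

Let $Z=\|q\zeta\|_2$. The $\zeta_k$ are martingale differences, so
$$\mathbb EZ^2\le K\sigma^2\sum_{j\ge0}\rho^2(1-\rho)^{2j}\le K\rho\sigma^2 .$$
The variable $M=\langle\zeta,q\psi\rangle$ has mean zero, because $(q\psi)_k$ is bounded and is determined before $\xi^k$ is drawn. The identity $\bar q-q=\bar q(1-q)-q(1-\bar q)$ gives $|\bar q-q|\le2|q||1-q|$. By (9) and $\|e\|_2\le 6X$,
$$\langle q\zeta,w\rangle=M+\langle\zeta,(q^*-q)\psi\rangle+\langle q\zeta,e\rangle\ge M-Z(18X+4D).\tag{10}$$

Combining (5), (6), (9) and (10), we get
$$\tfrac\chi2X^2\le DX+\frac{24\Gamma}\chi+12\lambda\ell X(3X+2D)+\lambda\ell D^2+\lambda Z(18X+4D)-\lambda M .$$
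Here $36\lambda\ell=\chi/4$ and $D^2\le\Gamma$. Applying Young's inequality and taking expectations yields
$$\mathbb EX^2\le C\chi^{-2}(\Gamma+\lambda^2K\rho\sigma^2).\tag{11}$$

Finally, $-r_k/\lambda-m^k\in N_\Omega(x^k)$, and $f-qg=(1-q)f-q\zeta$. Therefore
$$\Big(\sum_{k\in I}\operatorname{res}(x^k)^2\Big)^{1/2}\le X/\lambda+\ell(3X+2D)+Z .$$
Square, take expectations, insert (11), and divide by $K$. ∎

## Appendix C. Proof of Theorem 2

Fix an integer $T\ge1$ and set $h=\chi T^{-\beta/2}/24$. Let $P_k$ be the projection of $\mathbb R^T$ onto the span $E_k$ of the first $k$ coordinate vectors, with $E_0=\{0\}$.

**Lemma 4.** *There are unit vectors $s_k\in E_k$, $1\le k\le T$, and an affine $\gamma$-Lipschitz map $\varphi_0:\mathbb R^T\to\mathbb R^T$ with $\|\varphi_0(0)\|=\chi/2$, such that $\Psi=\mathrm{Id}-\varphi_0$ satisfies*
$$\langle s_k,\Psi(y)\rangle\le-3h\quad\text{for all }y\in E_{k-1}.\tag{12}$$

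*Proof.* Let $\mu$ be the probability measure on the unit circle with density proportional to $|1-z|^{\beta-1}$. Regard complex $L^2(\mu)$ as a real Hilbert space, and put $s_k=z^k$. By Gram–Schmidt, identify the real span of $s_1,\dots,s_T$ with $\mathbb R^T$, so that $E_k=\operatorname{span}(s_1,\dots,s_k)$.

Let $t=\sqrt{1-\gamma^2}$ and $\omega=(1-\bar z)^{\beta-1}/|1-z|^{\beta-1}$. Then $|\omega|=1$ and $\operatorname{Re}\omega\ge\cos((1-\beta)\pi/2)=t$. Hence $|1-t\omega|\le\gamma$. Let $U$ be the compression to $\mathbb R^T$ of multiplication by $1-t\omega$, so that $\|U\|\le\gamma$. For $i<k$,
$$\langle s_k,(\mathrm{Id}-U)s_i\rangle\ \propto\ \operatorname{Re}\int\bar z^{\,k-i}(1-\bar z)^{\beta-1}=0,\tag{13}$$
because $(1-z)^{\beta-1}$ belongs to the Hardy space $H^1$.

Write $\langle s_i,s_k\rangle=\kappa_{|i-k|}$, so that $\kappa_0=1$. Integrating the derivative of $\sin^\beta(\theta/2)\cos((j-\frac12)\theta)$ over $[0,2\pi]$ gives
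$$\kappa_j=\kappa_{j-1}\,\frac{2j-1-\beta}{2j-1+\beta},\qquad j\ge1 .$$
Thus $\kappa_j$ is nonnegative and nonincreasing. For $j\ge2$, convexity of $\operatorname{artanh}$ shows that the last fraction is at least $((j-1)/j)^\beta$. Hence $\kappa_j\ge\frac{1-\beta}2j^{-\beta}$ for $j\ge1$, and
$$\Sigma:=\sum_{j=0}^{T-1}\kappa_j\ge1+\tfrac12(T^{1-\beta}-1)\ge\tfrac12T^{1-\beta}.$$

For $s=\sum_is_i$, we have $\langle s_k,s\rangle\ge\Sigma/2$ and $\|s\|^2\le2T\Sigma$. Therefore $\langle s_k,s/\|s\|\rangle\ge T^{-\beta/2}/4$. By (13), the map $\varphi_0(y)=Uy+\frac\chi2s/\|s\|$ satisfies (12). ∎

**Lemma 5.** *Let $\tau=h/(2T)$. There is an $8$-Lipschitz map $G_0:\mathbb R^T\to\mathbb R^T$ with $\|G_0\|\le3h$ and $\langle G_0,\Psi\rangle\ge0$ that has the following property. If $0\le k<T$ and $|y_j|\le\tau$ for all $j>k$, then*
$$G_0(y)=G_0(P_ky)\in E_{k+1},\qquad \|G_0(y)\|\ge h .\tag{14}$$

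*Proof.* For $v\in\mathbb R^T$, let $\check v$ be obtained by clipping each coordinate to $[-2h,2h]$. Define
$$\Pi(v)_j=t_j\check v_j,\qquad t_j=\min\{1,\max\{0,\,2-\|P_{j-1}\check v\|/h\}\}.$$
This map has four properties.

- Let $J$ be the last index with $t_J>0$. Then $\|\Pi(v)\|\le\|P_J\check v\|\le\sqrt8\,h$.
- If $\|P_jv\|\ge2h$, then $\|P_j\check v\|\ge2h$, so $\Pi(v)\in E_j$.
- If $\|v\|\ge h$, then $\|\Pi(v)\|\ge h$. Indeed, $t_i=1$ up to and including the first $i$ with $\|P_i\check v\|\ge h$.
- $\Pi$ is $4$-Lipschitz. Take $v,v'$ with $J\ge J'$, and write $\Pi(v)_j-\Pi(v')_j=t'_j(\check v_j-\check v'_j)+(t_j-t'_j)\check v_j$. The factor $t_j-t_j'$ vanishes for $j>J$ and has absolute value at most $\|v-v'\|/h$.

Let $S_\tau$ be coordinatewise soft thresholding, $y_j\mapsto\operatorname{sign}(y_j)\max\{|y_j|-\tau,0\}$. With $\tau'=h/\sqrt T$, define
$$G_0(y)=\Pi\big(S_{\tau'}\Psi(S_\tau y)\big).$$
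Since $\Psi$ is $2$-Lipschitz, $G_0$ is $8$-Lipschitz and $\|\Psi(S_\tau y)-\Psi(y)\|\le2\tau\sqrt T=\tau'$. So every nonzero coordinate of $G_0(y)$ has the sign of the corresponding coordinate of $\Psi(y)$. This gives $\langle G_0,\Psi\rangle\ge0$.

Under the hypothesis of (14), $S_\tau y=S_\tau P_ky\in E_k$. By (12), $\|P_{k+1}\Psi(S_\tau y)\|\ge3h$. The map $S_{\tau'}$ moves any vector by at most $h$. The second and third properties of $\Pi$ now give (14). ∎

*Proof of Theorem 2.* Rescaling the variables and the costs preserves $\ell R/\varepsilon$ and $\sigma/\varepsilon$. We may therefore assume $\ell=24/\chi$ and $R=3$. Let $T$ be the largest integer for which $\chi h\ge63\varepsilon$. For $\varepsilon\le c_\gamma$ it exists, and
$$T\ge c_\gamma\varepsilon^{-2/\beta},\qquad h\le90\varepsilon/\chi .\tag{15}$$

*Step 1: the game.* Let $V\in\mathbb R^{n\times T}$ have orthonormal columns $V_1,\dots,V_T$. Put $G(y)=VG_0(V^\top y)$ and $\varphi(y)=V\varphi_0(V^\top y)$. Then $\langle G(y),y-\varphi(y)\rangle\ge0$, and $\|\varphi(y)\|\le1-\chi/2$ on the unit ball.

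Both players choose from the unit ball of $\mathbb R^n$. Let $\Lambda=8/\chi$, $\Delta=x_{\rm g}-x_{\rm d}$ and $1/p=1+\sigma^2/(18h^2)$. For $\xi\sim\operatorname{Bernoulli}(p)$, set
$$J_{\rm g}=\frac\xi p\langle G(x_{\rm d}),x_{\rm g}\rangle+\frac\Lambda2\|\Delta\|^2,\qquad J_{\rm d}=\frac\xi p\langle G(x_{\rm g}),x_{\rm d}\rangle+\frac\Lambda2\|\Delta\|^2 .$$
Then $\mathbb F(x)=(G(x_{\rm d})+\Lambda\Delta,\ G(x_{\rm g})-\Lambda\Delta)$. Its Lipschitz constant is at most $8+2\Lambda\le\ell$, and its norm is at most $\sqrt2(3h+2\Lambda)\le\ell R$. The oracle variance is at most $18h^2(1/p-1)=\sigma^2$. Thus Assumptions 1–3 hold.

The map $\phi(x)=(\varphi(x_{\rm d}),\varphi(x_{\rm g}))$ is a $\gamma$-contraction of $\Omega$, and
$$\langle\mathbb F(x),x-\phi(x)\rangle\ge\langle G(x_{\rm d})-G(x_{\rm g}),\Delta\rangle+\Lambda\chi\|\Delta\|^2\ge0 .$$
So Assumption 4 holds.

*Step 2: the residual.* An element of $\mathbb F(x)+N_\Omega(x)$ has the form $y=\mathbb F(x)+(t_{\rm g}x_{\rm g},t_{\rm d}x_{\rm d})$, where $t_i\ge0$ and $t_i=0$ unless $\|x_i\|=1$. We have
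$$3\|y\|\ge\langle y,x-\phi(x)\rangle\ge(t_{\rm g}+t_{\rm d})\chi/2 .$$
Hence $\|\mathbb F(x)\|\le7\operatorname{res}(x)/\chi$. Also $\|\mathbb F_{\rm g}(x)-\mathbb F_{\rm d}(x)\|\ge\Lambda\|\Delta\|$, which implies $\|G(x_{\rm d})\|\le3\|\mathbb F(x)\|$. By (14),
$$|\langle V_T,x_{\rm d}\rangle|\le\tau\quad\Longrightarrow\quad\operatorname{res}(x)\ge\chi h/21\ge3\varepsilon .\tag{16}$$

*Step 3: hiding the last column.* Draw $V$ uniformly, and consider an algorithm with $N\le T/(4p)$ queries. Call a query successful if its sample is $\xi=1$. By Markov's inequality, there are fewer than $T$ successes with probability at least $3/4$. Condition on such a sample sequence and on the internal randomness of the algorithm.

Consider an ideal run in which, after $k$ successes, the next query is answered using $VG_0(P_kV^\top y)$ in place of $G(y)$. This vector depends only on $V_1,\dots,V_{k+1}$, by (14). An unsuccessful query returns $(\Lambda\Delta,-\Lambda\Delta)$, which reveals nothing. By induction, any query or output made after $k$ successes depends only on $V_1,\dots,V_k$.

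For either block $y$ of such a point and any $j>k$, rotational invariance gives $\mathbb E\langle V_j,y\rangle^2\le1/(n-T)$. Take $n\ge T+8(N+1)T/\tau^2$. By Chebyshev's inequality and a union bound, all these inner products have absolute value at most $\tau$ with probability at least $3/4$. On this event, (14) shows that the real and ideal runs coincide, and (16) applies to the output.

Thus $\operatorname{res}(\hat x)\ge3\varepsilon$ with probability greater than $1/2$, and some fixed $V$ gives $\mathbb E[\operatorname{res}(\hat x)]>\varepsilon$. Finally, (15) gives $T/(4p)\ge c_\gamma\varepsilon^{-2/\beta}(1+\sigma^2/\varepsilon^2)$, and $2/\beta=\pi/\arccos\gamma$. ∎

## Appendix D. Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Note that $1-\beta/2=\frac12+\frac1\pi\arcsin\gamma$.

For item 1, apply (5) and (6) with $\rho=1$ and $f=g$:
$$\lambda\operatorname{Reg}_K(\phi)\le-\tfrac\chi2X^2+(R+24\lambda\|g\|_2)X+\frac{24R^2K^{1-\beta}}\chi+\lambda R\|g\|_2 .$$
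Maximizing over $X$ bounds the right side by $C\chi^{-1}(R^2K^{1-\beta}+\lambda^2\|g\|_2^2)$.

For item 2, use Lemma 4 with $T=K$, and draw $V$ uniformly. Set $g^k=-Vs_k$ and $\phi(x)=V\varphi_0(V^\top x)$. Given the internal randomness, $x^k$ depends only on $V_1,\dots,V_{k-1}$. Hence $y^k=V^\top x^k$ satisfies $\mathbb E\|y^k-P_{k-1}y^k\|^2\le K/(n-K)$. By (12),
$$\mathbb E\langle g^k,x^k-\phi(x^k)\rangle=-\mathbb E\langle s_k,\Psi(y^k)\rangle\ge3h-2\sqrt{K/(n-K)}\ge2h,$$
provided that $n\ge K+4K/h^2$. This holds for $n\ge CK^2/\chi^2$. Sum over $k$ and fix a $V$ that attains at least the average. ∎

*Proof of Corollary 2.* If $\phi$ is nonexpansive, then $\gamma\phi+\chi x^0$ is a $\gamma$-contraction of $\Omega$ within distance $\chi R$ of $\phi$. Theorem 3 gives
$$\operatorname{Reg}_K(\phi)\le GRK\big(\chi+C\chi^{-1}K^{-\beta/2}\big).$$
Choose $\beta=8\ln\ln K/\ln K$ and use $\beta^2\le\chi\le2\beta^2$. For the lower bound, apply item 2 of Theorem 3 with $\beta=1/\ln K$. ∎

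## References

[1] B. Franci and S. Grammatico, "Training generative adversarial networks via stochastic Nash games," arXiv:2010.10013, 2020.

[2] I. Goodfellow et al., "Generative adversarial nets," NeurIPS, 2014.

[3] L. Mescheder, S. Nowozin, and A. Geiger, "The numerics of GANs," NeurIPS, 2017.

[4] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Math. Program.*, 2020.

[5] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *J. Mach. Learn. Res.*, 2024.

[6] A. Alacaoglu, "How to make the gradient mapping small for constrained stochastic min-max problems and beyond," arXiv:2609.08380, 2026.

[7] J.-H. Kim and A. Alacaoglu, "Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities," arXiv:2609.15257, 2026.

[8] C. D. Dang and G. Lan, "On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators," *Comput. Optim. Appl.*, 2015.

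[9] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," AISTATS, 2021.

[10] T. Pethick, O. Fercoq, P. Latafat, P. Patrinos, and V. Cevher, "Solving stochastic weak Minty variational inequalities without increasing batch size," ICLR, 2023.

[11] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity," ICML, 2024.

[12] A. Alacaoglu and J.-H. Kim, "Solving stochastic variational inequalities without the bounded variance assumption," arXiv:2602.05531, 2026.

[13] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

[14] B. H. Zhang et al., "Expected variational inequalities," ICML, 2025.

[15] M. Ş. Ahunbay, "First-order (coarse) correlated equilibria in non-concave games," preprint, 2024.

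[16] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng, "Proximal regret and proximal correlated equilibria," preprint, 2025.

[17] C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, and J. Schneider, "Efficient learning and computation of linear correlated equilibrium in general convex games," STOC, 2025.

[18] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0," STOC, 2024.

[19] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," STOC, 2024.

[20] D. Matignon, "Stability results for fractional differential equations with applications to control processing," CESA, 1996.

[21] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[22] A. Beurling and J. Deny, "Dirichlet spaces," *Proc. Natl. Acad. Sci. USA*, 1959.

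[23] H. Helson and G. Szegő, "A problem in prediction theory," *Ann. Mat. Pura Appl.*, 1960.

[24] J. R. M. Hosking, "Fractional differencing," *Biometrika*, 1981.

[25] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[26] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[27] C. S. Ballantine and C. R. Johnson, "Accretive matrix products," *Linear Multilinear Algebra*, 1975.

[28] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.
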